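# Shared Data Set a Ceiling on Collective Spontaneous Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a population of classifiers overcome any level of noise by exchanging labels? A recent replica theory predicts that it can, provided the batches and the pools of teachers are large enough. We show that this fails when the agents share their data, because their errors become correlated. We derive the dynamics rigorously at every regularization strength, with the overlap between agents as a second order parameter. At strong regularization we obtain the exact learning threshold. It is finite, and it peaks at a second transition, where the agents begin to agree on a direction unrelated to the signal. No rule for pooling labels can exceed this peak. We also prove that single agents and well-mixed populations ignite from random weights in a time logarithmic in the dimension.

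---

Groups can outperform their members because independent errors cancel. Independence is fragile, however, when individuals learn from one another and from the same observations. Statistical mechanics has treated learners that are coupled through their weights [1] or that exchange policies [2].

Ariosto, Garnier-Brun, Saglietti and Straziota [3] introduced a model in which only labels are exchanged. Linear classifiers in dimension $N$ are repeatedly retrained on $\alpha N$ fresh samples from a Gaussian mixture of variance $\sigma^2$, with labels supplied by $T$ of their peers. Their replica computation predicts that, at strong regularization, a small alignment with the signal is multiplied at each step by

$$r^\infty(T)=(1+\sigma^{-2})\Big(\frac{\pi}{2\alpha}+\frac1T\Big)^{-1/2}.\tag{1}$$

For $\alpha>\pi/2$ and large $T$, learning would then be possible at every noise level. The computation assumes that the agents' components orthogonal to the signal are independent, although all agents train on the same batch. *What is the threshold once this assumption is removed?*

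In this work we answer the question with proofs. Equation (1) gives the correct threshold when batches are private. For a common batch, it does so only if $\alpha(1-1/T)\le\pi/2-1$. Beyond that point the noise ceiling decreases with $T$.

Earlier analyses of iterated self-training [4–6] follow a single learner initialized with labeled data. In particular, the single-agent map at infinite regularization is due to Oymak and Gulcu [4]. Sharp predictions from random starts are known for other iterative methods with fresh batches [7,8]; those of Ref. [8] require logarithmic oversampling, whereas our $\alpha$ is any constant. Error correlations enter the multi-agent theory of Ref. [9] as a parameter, while here the dynamics generates them. Our one-step analysis uses the leave-one-out method [10,11] and two uniqueness arguments adapted from Bellec and Koriyama [12,13].

*Agents and environment.—* Put $s=\sigma^{-2}$. After division by $\sigma$, a sample is $x=\sqrt s\,y\mu+z$, where $|\mu|=1$, $y=\pm1$ is uniform and $z\sim\mathcal N(0,I_N)$. At each step, each of $M$ agents receives $P=\alpha N$ fresh samples $x_i^\nu$. Independently for each index $\nu$, all agents get the same sample with probability $\zeta$, and independent samples otherwise. The model of Ref. [3] has $\zeta=1$.

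Each student has $T$ teachers among the current agents. Each of its samples is labeled $\hat y=\operatorname{sign}(w^k\cdot x)$ by one teacher $k$, chosen uniformly and independently. All students then simultaneously minimize

$$\sum_{\nu=1}^P\log\big(1+e^{-\hat y_i^\nu\,\sigma w\cdot x_i^\nu/\sqrt N}\big)+\frac\lambda2|w|^2 .\tag{2}$$

Only directions matter, so we normalize $|w^i|=1$ and call $\phi^i=w^i\cdot\mu$ the alignment. The value $\lambda=\infty$ denotes the limiting rule $w^i\propto\sum_\nu\hat y_i^\nu x_i^\nu$.

We consider two populations. They differ in the probability $p$ that two students consult the same teacher on a sample.

- In the *sparse* population, $M\to\infty$ with $N$ at any rate, and each student draws $T$ distinct random teachers at each step. Here $p=0$. This is the setting of Eq. (1).
- In the *well-mixed* population, $M$ is fixed and every agent teaches every student. Here $T=M$ and $p=1/M$. The case $M=1$ is the isolated agent.

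*Theoretical analysis.—* In a homogeneous state, every agent has alignment $\phi$ and every pair has overlap $w^i\cdot w^j=c$. We work in $\Omega=\{\phi^2\le c\le1\}$, dropping $c$ when $M=1$. The ansatz of Ref. [3] is the curve $c=\phi^2$.

**Theorem 1.** *For every $\lambda\in(0,\infty]$, the cavity equations of the End Matter define a map of $\Omega$ into itself,*

$$\phi_{t+1}=\phi_t\,\mathcal R(\phi_t,c_t),\qquad c_{t+1}=\mathcal C(\phi_t,c_t),\tag{3}$$

*with $\mathcal R>0$ and $\mathcal C$ jointly continuous in $(\phi,c,1/\lambda)$.*

*(a) Suppose $(\phi_0^i,w_0^i\cdot w_0^j)\to(\phi_0,c_0)\in\Omega$ in probability, uniformly in $i\ne j$. Then $(\phi_t^i,w_t^i\cdot w_t^j)\to(\phi_t,c_t)$ in probability for every fixed $t$.*

*(b) In the sparse population, the curve $c=\phi^2$ is invariant if $\zeta=0$. If $\zeta>0$ and $\phi_t\neq0$, then $c_{t+1}>\phi_{t+1}^2$.*

*(c) Let $R,q,\chi$ be the single-student order parameters at $(0,c)$. The growth factor $r(c)=\mathcal R(0,c)$ of the signal is*

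$$r(c)=\frac{R}{\sqrt q}\,\frac{1+s}{1+s(1-\chi)}.\tag{4}$$

*In the sparse population $\mathcal C(0,c)=\Lambda c+o(c)$, where, with parameters taken at $(0,0)$,*

$$\Lambda=\frac{R^2}{q}\Big(1+\frac{\zeta\chi^2}{\alpha-\zeta(1-\chi)^2}\Big).\tag{5}$$

The criterion of Ref. [3] is $r(0)>1$. When $\Lambda<1$, a small $c$ stays small as long as $\phi$ does, so $r(0)$ decides the local stability of the disordered state. When $\Lambda>1$, that state is unstable even without any alignment. The agents then develop a common direction orthogonal to the signal, and the signal must grow against this background.

*Collective learning threshold.—* At strong regularization the competition can be resolved globally. Let $u=\alpha(1-1/T)$ and

$$Q(c)=u(1-c)-\frac\pi2+\frac{\zeta(1-p)\arcsin c+p\,[\alpha(1-c)+\zeta\pi/2]}{c}.\tag{6}$$

For $p<1$, this function has at most one zero in $(0,1)$. Call it $c_\star$, and set $c_\star=0$ if there is none. Define

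$$\gamma=\frac\pi2-u(1-c_\star),\qquad r_\star=\frac{1+s}{\sqrt{1+\gamma/\alpha}}.\tag{7}$$

**Theorem 2.** *Consider the map (3) for a sparse population, or for a well-mixed one with $M\ge2$.*

*(a) If $r_\star<1$, then for all sufficiently large $\lambda\le\infty$, every orbit has $\phi_t\to0$ exponentially.*

*(b) If $r_\star>1$ and $\bar c<1$, there is $\phi_{\min}>0$ such that, for all sufficiently large $\lambda\le\infty$, every orbit with $\phi_0\ne0$ and $c_0\le\bar c$ has $\liminf_t|\phi_t|\ge\phi_{\min}$.*

*The threshold at strong regularization is therefore*

$$\sigma_c^2=\Big(\sqrt{1+\gamma/\alpha}-1\Big)^{-1}.\tag{8}$$

*(c) If $\lambda=\infty$ and $\sigma_c<\infty$, the transition is continuous: $\limsup_t|\phi_t|$ vanishes at $\sigma_c$ and tends to zero as $\sigma\uparrow\sigma_c$.*

For the sparse population, Eq. (7) becomes

$$\gamma=\begin{cases}\pi/2-u,&u\le\pi/2-\zeta,\\ \zeta\,\arcsin(c_\star)/c_\star,&u>\pi/2-\zeta.\end{cases}\tag{9}$$

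The first branch reproduces Eq. (1). With private batches, the second branch gives $\gamma=0$, which proves the unlimited noise tolerance predicted in Ref. [3] for that protocol. Any $\zeta>0$ makes the ceiling finite.

Since $Q$ increases with $u$, so does $c_\star$. Thus $\gamma$ first falls to $\zeta$ and then rises toward $\zeta\pi/2$. For the parameters $\alpha=\zeta=1$ of Ref. [3], the best pool has three teachers:

| $T$ | 1 | 2 | 3 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| $\sigma_c^2$ from Eq. (1) | 1.66 | 2.28 | 2.63 | 3.31 | 3.95 |
| $\sigma_c^2$ from Eq. (8) | 1.66 | 2.28 | 2.41 | 2.36 | 2.33 |

For $\alpha=2$, $\zeta=1$ and $T=8$, Eq. (1) predicts no ceiling, whereas $\sigma_c^2\approx4.0$. Between the two thresholds a small seed grows at first, and then dies out as the overlap builds up.

*A ceiling for all pooling rules.—* One might hope to do better with another network, with majority votes or with stubborn agents. Call a *pooling rule* any random map from the $M$ predicted labels of a sample to $M$ training labels in $\{\pm1\}$, applied independently to each sample. Student $i$ trains on the $i$th output. The rule may be chosen anew at each step as a function of the whole past.

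**Theorem 3.** *Fix $M$, let $\lambda=\infty$ or $\lambda\to\infty$ with $N$, and suppose*

$$\kappa=\frac{(1+s)^2}{1+\zeta/\alpha}<1.$$

*For any initial weights, any pooling rules and any $t_0$,*

$$\limsup_{N\to\infty}\ \sup_{t\ge t_0}\ \mathbb E\max_i(\phi_t^i)^2\le\kappa^{t_0}.\tag{10}$$

*Conversely, if $\alpha>\pi/2-\zeta$, there is a sparse population with randomly flipped labels that satisfies the conclusion of Theorem 2(b) at $\lambda=\infty$ whenever $\kappa>1$.*

The bound requires no homogeneity, and its rate does not depend on $M$. It shows that the value $\gamma=\zeta$ at the junction of the two branches of Eq. (9) is optimal. A population past the junction recovers this optimum by corrupting its own labels.

For $\zeta=1$, the constant is that of a noisy power iteration [14]. A sample covariance matrix multiplies the signal by $1+s$, and the squared norm of a generic vector by $1+1/\alpha$.

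*Ignition from random weights.—* A random start has alignment of order $N^{-1/2}$, which is invisible in the limit of Theorem 1. The next result follows the finite system over times that grow with $N$.

Consider a well-mixed population. For $M=1$, let $r_-=r_+=r$ be given by Eq. (4). For $M\ge2$, assume that the orbit of $0$ under $\mathcal C(0,\cdot)$ enters a compact interval $I\subset(0,1)$ that is mapped into its interior. Let $r_-$ and $r_+$ be the minimum and maximum of $r(c)$ on $I$.

**Theorem 4.** *Fix $\lambda\in(0,\infty]$ and start from independent uniform directions. For all $K,\eta>0$, the following hold with probability tending to one.*

*(a) If $r_+<1$, then $\max_i|\phi_t^i|\le N^{-1/2+\eta}$ for all $t\le N^K$.*

*(b) If $r_->1$ and $\phi_{\rm on}>0$ is a small enough constant, the first time $\tau$ at which $\max_i|\phi^i_t|\ge\phi_{\rm on}$ satisfies*

$$\frac{1-\eta}{2\log r_+}\le\frac{\tau}{\log N}\le\frac{1+\eta}{2\log r_-}.\tag{11}$$

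*(c) Suppose in (b) that $M=1$, or that $r_\star>1$ and $\lambda$ is large. Then the alignments have a common sign and stay bounded away from zero for $\tau\le t\le N^K$.*

*For $M\ge2$ and large $\lambda$, the interval $I$ exists and can be chosen so that $r_\pm\to r_\star$ as $\lambda\to\infty$.*

For an isolated agent, this proves the transition at $r=1$ predicted in Ref. [3], at every $\alpha$ and $\lambda$. It also gives the ignition time $(1+o(1))\log N/(2\log r)$.

*Conclusion.—* Pooling averages out the errors of individual teachers, but a common batch creates new errors that all students share. At strong regularization, the sparse population tolerates the most noise exactly when these shared errors become self-sustaining.

Some questions remain open. The threshold is explicit only at large $\lambda$. In the learning phase we prove persistence, but not convergence to a fixed point. The exact threshold of the sparse population is established for homogeneous seeds, while Theorem 3 covers arbitrary starts.

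Our results concern simultaneous updates, and we have not reproduced the simulations of Ref. [3]. A protocol that draws a new batch for each agent has $\zeta=0$, where the ansatz of that work is exact.

## End Matter

### Cavity equations

Set $\varepsilon=\alpha\sigma^2/(4\lambda)$ and $w=\sigma Pv/(2\lambda\sqrt N)$. Up to additive and multiplicative constants, Eq. (2) becomes

$$\mathcal L(v)=\frac{|v|^2}2+\frac1P\sum_\nu\ell(\hat y^\nu,v\cdot x^\nu),\qquad \ell(\hat y,t)=-\hat yt+\frac{\log\cosh\varepsilon t}{\varepsilon}.$$

At $\varepsilon=0$ we take $\ell=-\hat yt$. The minimizer satisfies

$$v=\frac1P\sum_\nu g^\nu x^\nu,\qquad g^\nu=\hat y^\nu-\tanh(\varepsilon\,v\cdot x^\nu).\tag{12}$$

For $\delta>0$, let $G=G_\delta(\hat y,\omega)$ be the unique solution of $G=\hat y-\tanh(\varepsilon(\omega+\delta G))$. Then $0<|G|\le2$. Its $\omega$-derivative is $G'=-\ell''/(1+\delta\ell'')$, so $0\le-G'\le\min(\varepsilon,1/\delta)$. The jump $\Delta(\omega)=G_\delta(1,\omega)-G_\delta(-1,\omega)$ lies in $(0,2]$.

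Consider fixed numbers of teachers and students, with any pooling rule. After a rotation, $\mu$ and the teachers lie in a fixed finite-dimensional subspace $V$. The unknowns are vectors $a_i\in V$, numbers $\chi_i>0$ and a matrix $B\succeq0$.

Draw one sample $x$, with projection $x_V$ on $V$ and training labels $\hat y_i$. Draw $\xi\sim\mathcal N(0,B)$ independently. Put $\delta_i=\chi_i/\alpha$ and $G_i=G_{\delta_i}(\hat y_i,a_i\cdot x+\xi_i)$. The cavity equations are

$$a_i=\mathbb E[G_ix_V],\qquad \frac1{\chi_i}=1-\mathbb EG_i',\qquad B_{ij}=\zeta_{ij}\frac{\chi_i\chi_j}{\alpha}\mathbb E[G_iG_j],\tag{13}$$

where $\zeta_{ii}=1$ and $\zeta_{ij}=\zeta$ for $i\ne j$.

Write $w^\perp$ for the component orthogonal to $\mu$, and $\bar w_i$ for the mean of the teachers of student $i$. In a homogeneous state, symmetry and uniqueness (Lemma 1) give $a_i=a_0\mu+R\,\bar w_i^\perp$ and $\chi_i=\chi$. Take two students, with disjoint teachers in the sparse case and identical teachers in the well-mixed case. The map (3) is

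$$q=|a_1|^2+B_{11},\qquad \phi'=\frac{a_0}{\sqrt q},\qquad c'=\frac{a_1\cdot a_2+B_{12}}q.\tag{14}$$

### The map at infinite regularization

At $\varepsilon=0$ we have $G_i=\hat y_i$ and $\chi_i=1$. Define

$$b=e^{-s\phi^2/2},\qquad m=\phi b+s\int_0^\phi e^{-st^2/2}dt,\qquad J=\int_c^1\frac{e^{-s\phi^2/(1+t)}}{\sqrt{1-t^2}}\,dt.$$

Gaussian integration by parts gives $\mathbb E[\operatorname{sign}(w\cdot x)x]=\sqrt{2/\pi}\,(m\mu+bw^\perp)$. The product of two teachers' labels has mean $1-2J/\pi$. Indeed, this mean equals one at $c=1$, and its $c$-derivative is four times the bivariate normal density at $(\sqrt s\phi,\sqrt s\phi)$.

We also have

$$|\bar w_1^\perp|^2=1-\phi^2-(1-1/T)(1-c),\qquad \bar w_1^\perp\cdot\bar w_2^\perp=1-\phi^2-(1-p)(1-c).$$

With $D=\pi\alpha q/2$, Eq. (14) becomes

$$\begin{aligned}D&=\alpha\,[m^2+b^2(1-\phi^2)]-ub^2(1-c)+\pi/2,\\ \phi'&=m\sqrt{\alpha/D},\\ 1-c'&=\big[\alpha b^2(1/T-p)(1-c)+(1-\zeta)\pi/2+\zeta(1-p)J\big]/D.\end{aligned}\tag{15}$$

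## Supplemental Material: Detailed calculations

### I. One step of the dynamics

We write $Y=O_*(\epsilon_N)$ if every moment of $Y/\epsilon_N$ is bounded uniformly in $N$.

**Lemma 1.** *Equations (13) have a unique solution, which is continuous in the teachers, the pooling rule and $\varepsilon$. For unit $f\in V$, the variables $f\cdot v_i$ and $v_i\cdot v_j$ lie within $O_*(N^{-1/2})$ of their means. These means converge to $f\cdot a_i$ and $a_i\cdot a_j+B_{ij}$. All estimates are uniform in the teachers, the rule and bounded $\varepsilon$.*

*Proof. Removing one index.* Fix a student, with data matrix $X$. We have $\|X\|_{\rm op}=O_*(\sqrt N)$, so Eq. (12) gives $|v|=O_*(1)$. Let $\mathcal L^{(\nu)}$ be the loss without term $\nu$. Let $v^{(\nu)}$ be its minimizer and $H^{(\nu)}\succeq I$ its Hessian there. Then $\nabla\mathcal L^{(\nu)}(v)=g^\nu x^\nu/P$.

Put $d=(H^{(\nu)})^{-1}x^\nu/P$. By independence, $x^{\nu'}\cdot d=O_*(N^{-1/2})$ for $\nu'\ne\nu$. Since $\ell'''$ is bounded and $|g^\nu|\le2$,

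$$\nabla\mathcal L^{(\nu)}(v^{(\nu)}+g^\nu d)=\frac{g^\nu x^\nu}P+\frac1P\sum_{\nu'\ne\nu}e_{\nu'}x^{\nu'},\qquad e_{\nu'}=O_*(1/N).$$

The last term has norm at most $\|X\|_{\rm op}|e|/P=O_*(1/N)$. Strong convexity gives, in Euclidean norm,

$$v=v^{(\nu)}+g^\nu d+O_*(1/N).\tag{S1}$$

Let $\delta^{(\nu)}=P^{-1}\operatorname{tr}(H^{(\nu)})^{-1}$. Concentration of Gaussian quadratic forms gives $x^\nu\cdot d=\delta^{(\nu)}+O_*(N^{-1/2})$. Since $G$ is Lipschitz in $\omega$,

$$g^\nu=G_{\delta^{(\nu)}}(\hat y^\nu,v^{(\nu)}\cdot x^\nu)+O_*(N^{-1/2}).\tag{S2}$$

*Concentration.* By (S1), $|v-v^{(\nu)}|=O_*(N^{-1/2})$. Also $f\cdot(v-v^{(\nu)})=O_*(1/N)$ whenever $f$ is independent of index $\nu$ and $|f|=O_*(1)$.

Removing an index therefore changes $f\cdot v_i$ and $v_i\cdot v_j$ by $O_*(1/N)$. By Taylor's formula, the same holds for $P^{-1}\sum_\nu F(v\cdot x^\nu)$ when $F,F',F''$ are bounded. The Doob martingale increments of these quantities are then $O_*(1/N)$. Burkholder's inequality bounds their fluctuations by $O_*(N^{-1/2})$.

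*The susceptibility.* Let $H$ be the Hessian of $\mathcal L$ at $v$. Put $\chi_N=N^{-1}\operatorname{tr}H^{-1}$ and $\ell_\nu''=\ell''(v\cdot x^\nu)$. We have $\max_{\nu'\ne\nu}|x^{\nu'}\cdot(v-v^{(\nu)})|=O_*(N^{-1/4})$, and hence

$$\big\|H-\ell_\nu''x^\nu x^{\nu\top}/P-H^{(\nu)}\big\|_{\rm op}=O_*(N^{-1/4}).$$

In particular, $\delta^{(\nu)}=\chi_N/\alpha+O_*(N^{-1/4})$. Applying the Sherman–Morrison formula to each term of $\operatorname{tr}(H^{-1}H)=N$ gives

$$\chi_N+\frac1P\sum_\nu\frac{\chi_N\ell_\nu''}{1+\chi_N\ell''_\nu/\alpha}=1+O_*(N^{-1/4}).\tag{S3}$$

As a function of $\chi_N$, the left side has slope at least one, and it concentrates at each fixed argument. So $\chi_N$ lies within $O_*(N^{-1/4})$ of a deterministic number in $[1/(1+\varepsilon),1]$.

*The limit.* Let the teachers, rule and $\varepsilon$ converge as $N\to\infty$, and let $\Pi$ project on $V^\perp$. Along a subsequence, $(v_i)_V$, $\Pi v_i\cdot\Pi v_j$ and $\chi_{N,i}$ converge in probability to constants $a_i$, $B_{ij}$ and $\chi_i$. Taking expectations in (12) and (S3), and using (S2), gives the first two equations of (13).

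Next, Eq. (12) gives $\mathbb E[\Pi v_i\cdot\Pi v_j]=\mathbb E[g_i^\nu\,x_i^\nu\cdot\Pi v_j]$. By (S1), with an error small in $L^2$,

$$x_i^\nu\cdot\Pi v_j=x_i^\nu\cdot\Pi v_j^{(\nu)}+\mathbf 1\{x_i^\nu=x_j^\nu\}\,\delta_jg_j^\nu+o(1).$$

Thus $B_{ij}=\mathbb E[G_i\xi_j]+\zeta_{ij}\delta_j\mathbb E[G_iG_j]$. Since $\mathbb E[G_i\xi_j]=B_{ij}\mathbb EG_i'$, this is the third equation.

*Uniqueness.* The solution is explicit at $\varepsilon=0$, so let $\varepsilon>0$. For one student write $\xi=\beta Z$, with $Z$ standard normal and $\beta^2=B_{ii}$. Following Ref. [12], consider

$$\mathcal F(\tilde a,\tilde\beta,\tilde U)=\tfrac12(|\tilde a|^2+\tilde\beta^2)+\mathbb E\,\ell(\hat y,\tilde a\cdot x+\tilde U)\quad\text{on}\quad\|\tilde U-\tilde\beta Z\|_{L^2}\le\tilde\beta/\sqrt\alpha .$$

A solution of (13) gives a feasible point $(a,\beta,U)$, with $U=\beta Z+\delta G$. For any feasible point,

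$$\mathbb E[G\tilde U]\le\tilde\beta\big(\mathbb E[GZ]+\|G\|_{L^2}/\sqrt\alpha\big)=\tilde\beta\beta\,(\mathbb EG'+1/\chi)=\tilde\beta\beta,$$

with equality at $(\beta,U)$. Since $G=-\ell'(\hat y,a\cdot x+U)$, convexity of $\ell$ yields

$$\mathcal F(\tilde a,\tilde\beta,\tilde U)-\mathcal F(a,\beta,U)\ge\tfrac12|\tilde a-a|^2+\tfrac12(\tilde\beta-\beta)^2.$$

Every solution thus minimizes the strictly convex functional $\mathcal F$. This determines $a,\beta,U$, and then $G$ and $\chi$.

For $i\ne j$ we argue as in Ref. [13]. The right side of the equation for $B_{ij}$ has derivative $\zeta\chi_i\delta_j\mathbb E[G_i'G_j']\in[0,1-\chi_i]$ in $B_{ij}$, so it is a contraction.

All subsequential limits therefore coincide. Solutions are bounded, and limits of solutions solve (13), so uniqueness gives continuity. Uniformity follows from compactness, because the parameters were allowed to vary with $N$. ∎

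Since $G$ never vanishes, $B_{ii}>0$. Lemma 1 therefore also applies to the normalized weights.

### II. Response along the signal

**Lemma 2.** *The ratio $\phi'/\phi$ extends to a positive continuous function $\mathcal R$. Suppose a student's $T$ teachers, with alignments $\phi^k$, approach a homogeneous state $(\phi,c)$ with $|\phi|\le1/2$. Then*

$$\mathbb E[v\cdot\mu]=\frac1T\sum_k\big(\sqrt q\,\mathcal R(\phi,c)+o(1)\big)\phi^k+O(N^{-1/2}).$$

*Proof.* Put $x_0=x\cdot\mu$ and $h_k=(w^k)^\perp\cdot x$. Consider a field $\omega=a_0x_0+\omega^\perp$, where $(\omega^\perp,h_1,\dots,h_T)$ is centered Gaussian and independent of $x_0$. For $|\phi^k|<1$, let $\Psi_k(h)$ be the density of $h_k$ at $h$, multiplied by $\mathbb E[\Delta(\omega^\perp)\mid h_k=h]$.

Replace $\omega$ by $\omega^\perp$, and then each label by $\operatorname{sign}h_k$. The resulting value of $G$ is independent of $x_0$. Accounting for the two replacements gives the exact identity

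$$\mathbb E[x_0G_\delta(\hat y,\omega)]=-a_0A+\frac1T\sum_k\phi^kS_k,\tag{S4}$$

$$A=-\mathbb E\Big[x_0^2\int_0^1G_\delta'(\hat y,\omega^\perp+ta_0x_0)\,dt\Big]\ge0,\qquad S_k=\mathbb E\Big[x_0^2\int_0^1\Psi_k(-t\phi^kx_0)\,dt\Big]>0.$$

Both coefficients are continuous in all parameters. They are bounded when the $|\phi^k|$ stay away from one.

Inserting (S4) into (13) gives $\mathcal R=S_1/[(1+A)\sqrt q]$. At $|\phi|=1$ the identity holds with $S_k=\frac12\mathbb E|x_0|\,\mathbb E\Delta>0$, and continuity there follows from Lemma 1.

At finite $N$, we have $\mathbb E[v\cdot\mu]=\mathbb E[g^\nu x_0^\nu]$. Use (S2), and apply (S4) conditionally on the other indices. The role of $a_0$ is played by $v^{(\nu)}\cdot\mu=\mathbb E[v\cdot\mu]+O_*(N^{-1/2})$. Hence

$$(1+\mathbb EA)\,\mathbb E[v\cdot\mu]=\frac1T\sum_k\phi^k\,\mathbb ES_k+O(N^{-1/2}).$$

Lemma 1 and bounded convergence identify the limits of the coefficients. ∎

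### III. Proof of Theorem 1

*Convergence.* In the sparse population, the ancestors of two agents over $t$ steps are distinct within each generation with probability $1-O(1/M)$. Applying Lemma 1 to these finitely many agents, $t$ times, proves (a). In the well-mixed case, apply it to the whole population. Continuity and positivity follow from Lemmas 1 and 2.

*Shared errors.* Put $\rho=c-\phi^2$. Take $n$ students and let $\bar G=n^{-1}\sum_iG_i$. Then $\mathbb E\bar G^2\to\mathbb E[G_1G_2]$ as $n\to\infty$. Hence $B_{12}\ge0$, and $\Omega$ is invariant.

In the sparse case, write the teachers as $w^k=\phi\mu+\sqrt\rho\,e+\sqrt{1-c}\,e_k$, with $\mu,e,e_k$ orthonormal. Equation (13) gives $\mathbb E[\bar Gx_0]=a_0$ and $\mathbb E[\bar G\,e\cdot x]=R\sqrt\rho$. Bessel's inequality then gives

$$q\rho'=R^2\rho+B_{12}\ge R^2\rho+\frac{\zeta\chi^2}\alpha\Big(R^2\rho+\frac{a_0^2}{1+s}\Big).\tag{S5}$$

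Since $B_{12}=0$ for $\zeta=0$, and $a_0\ne0$ for $\phi\ne0$, this proves (b).

*Growth factors.* At $\phi=0$ we have $a_0=0$, $A=(1+s)(1/\chi-1)$ and $S_1=(1+s)\Psi_1(0)$. Integration by parts in the first equation of (13) gives $R=\Psi_1(0)+R\,\mathbb EG'$. So $\Psi_1(0)=R/\chi$, which proves Eq. (4).

For Eq. (5), note that $B_{12}=0$ solves (13) at $\phi=c=0$, so $B_{12}\to0$ as $c\to0$. The teachers' fields have a common part $\sqrt c\,Z_1$, and the $\xi_i$ have a common part $\sqrt{B_{12}}\,Z_2$. Averaging over the independent parts gives

$$\mathbb E[G_1G_2]=\mathbb E\,\Gamma(\sqrt c\,Z_1,\sqrt{B_{12}}\,Z_2)^2.$$

The function $\Gamma$ is odd. It is a nondegenerate Gaussian smoothing of a bounded function, so its derivatives are bounded uniformly for small $c$. Its gradient at zero tends to $(\Psi_1(0)+R\,\mathbb EG',\ \mathbb EG')=(R,\ 1-1/\chi)$. Therefore

$$B_{12}=\frac\zeta\alpha\big[\chi^2R^2c+(1-\chi)^2B_{12}\big]+o(c+B_{12}).$$

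Now $1-\chi=\chi\,\mathbb E|G'|\le\alpha$ and $1-\chi<1$, so $(1-\chi)^2<\alpha$. Solving for $B_{12}$ and using $qc'=R^2c+B_{12}$ gives Eq. (5). ∎

### IV. Proof of Theorem 2

*The axis $\phi=0$.* Let $\mathcal C_0(c)$, $r_0(c)$ and $D_0(c)$ denote values at $\phi=\varepsilon=0$. Equation (15) gives

$$D_0=\alpha+\frac\pi2-u(1-c),\qquad r_0=(1+s)\sqrt{\frac\alpha{D_0}},\qquad \mathcal C_0(c)-c=\frac{c\,Q(c)}{D_0}.$$

The function $r_0$ is nonincreasing, and $r_0(c_\star)=r_\star$. The function $\mathcal C_0$ is nondecreasing, because the numerator of $1-c'$ does not increase with $c$ and its denominator does not decrease.

The function $Q$ is convex, since $\arcsin(c)/c$ has nonnegative Taylor coefficients. It is negative just below $c=1$: we have $Q(1)=-(1-\zeta)\pi/2$, and for $\zeta=1$ its slope there is $+\infty$. Hence $Q$ has at most one zero in $(0,1)$. It is positive on $(0,c_\star)$ and negative on $(c_\star,1)$. Moreover, $c_\star>0$ exactly when $Q(0^+)>0$, which gives Eq. (9). Every orbit of $\mathcal C_0$ in $(0,1)$ converges to $c_\star$.

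*Comparison away from the axis.* By Cauchy–Schwarz,

$$\sqrt{m^2+b^2(1-\phi^2)}\ge m\phi+b(1-\phi^2)=b+s\phi\int_0^\phi e^{-st^2/2}dt\ge1.$$

The last inequality holds because the expression equals one at $\phi=0$ and increases with $|\phi|$. Thus $D\ge D_0(c)$. Also $b\le1$, $J\le\arccos c$ and $|m|\le(1+s)|\phi|$. At $\varepsilon=0$ we obtain, on all of $\Omega$,

$$\mathcal C(\phi,c)\ge\mathcal C_0(c),\qquad\mathcal R(\phi,c)\le r_0(c).\tag{S6}$$

By uniform continuity, strict inequalities on compact sets persist for small $\varepsilon$. We use this repeatedly below.

*(a)* If $c_\star=0$, then (S6) gives $\max_\Omega\mathcal R<1$ for small $\varepsilon$, and we are done. Otherwise, choose $c_-\in(0,c_\star)$ with $r_0(c_-)<1$, and assume $\phi_0\ne0$.

Fix $c_{\rm lo}\in(0,c_-)$. For small $\varepsilon$, (S6) shows that $c$ increases by a fixed amount at each step spent in $[c_{\rm lo},c_-]$. It also shows that $\{c\ge c_-\}$ is invariant, with $\max\mathcal R<1$ there. It remains to choose $c_{\rm lo}$, independently of $\varepsilon$, so that every orbit reaches $c\ge c_{\rm lo}$.

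In the well-mixed case, $\mathcal C_0(0)>0$ and one step suffices. In the sparse case we have $\zeta>0$, since otherwise $\gamma=0$ and $r_\star>1$. By (S5), $\rho$ is positive after one step, and

$$\rho'\ge(1+\zeta\chi^2/\alpha)(R^2/q)\,\rho.$$

At $\phi=c=\varepsilon=0$ the factor equals $(\alpha+\zeta)/D_0(0)$, which exceeds one because $Q(0^+)>0$. Since $\phi^2\le c$, it stays above a constant larger than one for $c\le c_{\rm lo}$, if $c_{\rm lo}$ and $\varepsilon$ are small. The orbit must therefore leave that region.

*(b)* At $\varepsilon=0$, Eq. (15) gives $1-c'\ge(1-p)e^{-s}\arccos(c)/\max D$. After moving $\bar c$ close enough to one, this implies $c'<\bar c$ whenever $c\le\bar c$. So $\{c\le\bar c\}$ is invariant for small $\varepsilon$.

Choose $c_+\in(c_\star,\bar c)$ with $r_0(c_+)>1$. There are $\phi_{\rm on},\eta>0$ such that, for $|\phi|\le\phi_{\rm on}$ and small $\varepsilon$:

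- if $c\in[c_+,\bar c]$, then $c'\le c-\eta$;
- if $c\le c_+$, then $c'\le c_+-\eta$ and $\mathcal R\ge1+\eta$.

During any visit to $\{|\phi|\le\phi_{\rm on}\}$, the alignment therefore grows geometrically after at most $n=\lceil1/\eta\rceil$ steps. Every visit ends. Let $\mathcal R_{\min}\in(0,1]$ be a lower bound for $\mathcal R$. After the first exit, $|\phi_t|\ge\phi_{\rm on}\mathcal R_{\min}^{\,n+1}$ forever.

*(c)* Let $\bar\phi=\limsup|\phi_t|$, and suppose $\bar\phi>0$. Then $c_0>0$, so (S6) gives $\liminf c_t\ge c_\star$. The function $m$ is increasing on $[0,1]$, with $m\le(s+b)\phi$. Hence

$$1\le r_\star\,\frac{s+e^{-s\bar\phi^2/2}}{1+s}.$$

This is impossible for $r_\star=1$, and it forces $\bar\phi\to0$ as $\sigma\uparrow\sigma_c$. ∎

### V. Proof of Theorem 3

Let $W$ be the span of the agents, and let $\psi$ be the norm of the projection of $\mu$ on $W$. We first show that one step of (13) at $\varepsilon=0$ gives $\psi'^2\le\kappa\psi^2$, for every pooling rule.

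Take a combination $v=\sum_i\beta_iv_i$ of the students, and put $g=\sum_i\beta_i\hat y_i$. By (13),

$$v\cdot\mu=\mathbb E[gx_0],\qquad|v|^2\ge|\mathbb E[gx_V]|^2+\frac\zeta\alpha\mathbb Eg^2.$$

The variable $g$ depends on $x$ only through its projection $x_W$. If $\psi=0$, it follows that $\psi'=0$.

Otherwise, let $\psi e$ be the projection of $\mu$ on $W$. Put $\theta=\sqrt s\,\psi$ and $h=e\cdot x=\theta y+Z$, with $Z$ standard normal. The other coordinates of $x_W$ are independent of $(y,h,x_0)$, and $\mathbb E[y\mid h]=\tanh\theta h$. Therefore

$$\mathbb E[x_0\mid x_W]=\psi h+\sqrt s(1-\psi^2)\tanh\theta h=\frac{(1+s)\psi}{1+\theta^2}\,h+\sqrt s(1-\psi^2)\,n,$$

where $n=\tanh\theta h-\theta h/(1+\theta^2)$.

We have $\mathbb Eh^2=1+\theta^2$ and $\mathbb E[h\tanh\theta h]=\mathbb E[hy]=\theta$, so $\mathbb E[nh]=0$. Since $\tanh$ is odd and 1-Lipschitz,

$$\mathbb E\tanh^2\theta h=\mathbb E[y\tanh\theta h]=\mathbb E\tanh(\theta^2+\theta Z)\le\theta^2.$$

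Thus $\mathbb En^2\le\theta^4/(1+\theta^2)$.

Using $|\mathbb E[gx_V]|\ge|\mathbb E[gh]|$ and Bessel's inequality,

$$|v|^2\ge\Big(1+\frac{\zeta}{\alpha(1+\theta^2)}\Big)\mathbb E[gh]^2+\frac\zeta\alpha\,\frac{\mathbb E[gn]^2}{\mathbb En^2}.$$

Cauchy–Schwarz now gives

$$\frac{(v\cdot\mu)^2}{|v|^2}\le\frac{(1+s)^2\psi^2}{(1+\theta^2)(1+\theta^2+\zeta/\alpha)}+\frac{\alpha s}\zeta\,\mathbb En^2\le\frac{\psi^2}{1+\theta^2}\Big(\kappa+\frac{\alpha s^2}\zeta\theta^2\Big).$$

The hypothesis $\kappa<1$ implies $\alpha s^2/\zeta<1$. Hence $(\alpha s^2/\zeta)(1+\zeta/\alpha)\le1+s^2\le(1+s)^2$, that is, $\alpha s^2/\zeta\le\kappa$. This proves $\psi'^2\le\kappa\psi^2$.

Now take any times $t_N\ge t_0$. Over the last $t_0$ steps before $t_N$, the rules and the Gram matrices of $(\mu,w^1,\dots,w^M)$ lie in a compact set. They therefore converge in law along a subsequence. By Lemma 1, the limit obeys the $\varepsilon=0$ recursion almost surely. Its final state has $\max_i(\phi^i)^2\le\psi^2\le\kappa^{t_0}$. Since $\max_i(\phi^i)^2$ is bounded and continuous, Eq. (10) follows.

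For the converse, choose $T$ with $u\ge\pi/2-\zeta$. Multiply each pooled label by an independent sign of mean $\vartheta\in(0,1]$. In (13), this multiplies $a_i$ by $\vartheta$ and $B_{12}$ by $\vartheta^2$, and leaves $B_{11}$ unchanged.

In (15), the effect is to add $\frac\pi2(\vartheta^{-2}-1)$ to both $D$ and the numerator of $1-c'$. Choose $\vartheta$ so that this constant equals $u+\zeta-\pi/2$. The function $Q$ is lowered by the same constant, so $Q(0^+)=0$, $c_\star=0$ and $D_0(0)=\alpha+\zeta$. The proof of Theorem 2(b) then applies with $r_\star^2=\kappa$. ∎

### VI. Proof of Theorem 4

*Tracking the map.* Call a step regular if all the overlaps in Lemma 1 lie within $N^{-1/4}$ of their conditional means. By Markov's inequality with a high moment, all steps up to $N^K$ are regular with probability $1-o(1)$. We stop the process at the first irregular step.

Given the past, the students are exchangeable, so these conditional means do not depend on the student or the pair. The population therefore stays within $o(1)$ of homogeneous states $(\phi_t,c_t)\in\Omega$. These obey (3) up to $o(1)$ per step, uniformly in $t$. For small $\phi_{\rm on}$, there is consequently a constant $t_0$ such that $c_t\in I$ for $t_0\le t\le\tau$.

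Before $\tau$, Lemmas 1 and 2 give

$$\phi_{t+1}^i=\frac1M\sum_kr_t^{ik}\phi_t^k+\frac{e_t^i}{\sqrt N},\qquad r_t^{ik}=\mathcal R(\phi_t,c_t)+o(1),\tag{S7}$$

where the $e_t^i$ have bounded conditional moments of every order. For $t\ge t_0$, the coefficients lie as close to $[r_-,r_+]$ as we wish, once $\phi_{\rm on}$ is small. When $r_->1$, decreasing $\phi_{\rm on}$ changes $\tau$ by only $O(1)$, so we may do this freely.

For any $\eta'>0$, with probability $1-o(1)$, all $|e_t^i|$ and $\sqrt N|\phi_0^i|$ are at most $N^{\eta'}$. Iterating (S7) proves (a) and the lower bound in (11).

*Growth from a small bias.* Call a state $L$-polarized if all $\phi^i$ have the same sign and modulus at least $L/\sqrt N$. Fix $\bar r\in(1,r_-)$, and arrange that $r_t^{ik}\ge\bar r+\eta'$ for some $\eta'>0$.

Starting from an $L$-polarized state at time $t\ge t_0$, the state $n$ steps later is $L\bar r^n$-polarized, up to time $\tau$. This can fail only if $|e^i_{t+n}|>\eta'L\bar r^n$ for some $i$ and $n$, which has probability $O(L^{-2})$.

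The upper bound in (11) therefore follows from this claim: *for each $L$ and all large $N$, at any time $t_0\le t<\tau$, the next state is $L$-polarized with conditional probability at least a constant $p_L>0$.* Indeed, the waiting time is then bounded in probability, and we may take $L$ large and $\bar r$ close to $r_-$.

*Proof of the claim.* On regular steps the norms $|v_i|$ are bounded, so it suffices to treat the variables $\sqrt N\,v_i\cdot\mu$. They have a common mean and bounded variances. If the modulus of that mean exceeds a large constant, Chebyshev's inequality proves the claim. We may thus assume that they are bounded in $L^2$.

Let $\tilde v_i$ minimize the loss on $\mu^\perp$, and put

$$U_i=\frac1P\sum_\nu\big[\hat y_i^\nu-\tanh(\varepsilon\,\tilde v_i\cdot x_i^\nu)\big]x_{i,0}^\nu .$$

The function $t\mapsto\min_{v\cdot\mu=t}\mathcal L(v)$ has derivative $-U_i$ at zero. Its second derivative lies between $1$ and $1+\varepsilon P^{-1}\sum_\nu(x^\nu_{i,0})^2$. With probability $1-o(1)$, $v_i\cdot\mu$ therefore equals $U_i$ up to a positive factor bounded above and below. In particular, the $\sqrt NU_i$ are tight.

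Let $\mathcal A$ be the set of indices $\nu$ satisfying three conditions:

1. The $x_{i,0}^\nu$ have a common sign $\varsigma^\nu$ and moduli in $[1,2]$.
2. For all $i,k$, we have $(w^k)^\perp\cdot x_i^\nu\ge1$.
3. For all $i$, we have $|\tilde v_i\cdot x_i^\nu|\le C$.

The first two conditions have probability bounded below, because the $(w^k)^\perp$ have norms bounded below and inner products at least $-o(1)$. With probability $1-o(1)$, the third discards only a fraction $O(C^{-2})$ of all indices, since $\|X\|_{\rm op}^2/P$ and $|\tilde v_i|$ are bounded. For large $C$, the set $\mathcal A$ thus contains a positive fraction of the indices.

For $\phi_{\rm on}<1/2$, all labels on $\mathcal A$ equal $+1$, whatever the signs $\varsigma^\nu$. Flipping these signs preserves the law of the data and leaves the labels, the $\tilde v_i$ and $\mathcal A$ unchanged. Conditionally on everything else, they are therefore independent fair signs, and

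$$U_i=U_i^0+\frac1P\sum_{\nu\in\mathcal A}\varsigma^\nu d_i^\nu,\qquad 1-\tanh(\varepsilon C)\le d_i^\nu\le4.$$

The $\sqrt NU_i^0$ are tight, because both $\sqrt NU_i$ and the rescaled sums are.

By the Berry–Esseen theorem, each rescaled sum exceeds any given constant with probability bounded below. These $M$ events are increasing in the signs. Harris's inequality [15] states that increasing events are positively correlated under a product measure, so their intersection also has probability bounded below. This proves the claim, and hence (b).

*Persistence and large $\lambda$.* The proof of Theorem 2(b) uses inequalities with fixed margins and keeps $|\phi|$ above a constant. It therefore tolerates errors of size $o(1)$ at each step, which gives (c). For $M=1$, the same argument applies at every $\lambda$, with $c$ omitted.

Finally, for $M\ge2$ we have $\mathcal C_0(0)>0$ and $c_\star\in(0,1)$. By Section IV, $\mathcal C_0$ maps every small closed interval centered at $c_\star$ into its interior, and the orbit of $0$ enters that interior. Both properties persist for small $\varepsilon$. Continuity of $\mathcal R$ then gives $r_\pm\to r_\star$. ∎
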